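# Validity without Accuracy: When Influence Functions Preserve Conformal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate full conformal prediction (ACP) replaces retraining with influence functions. Existing guarantees for such methods require the approximation error to be small, or change the method to compensate for it. In this paper, we ask instead in which direction the error points. For squared loss, we prove that unmodified ACP with ordinary, direct scores has coverage at least $1-\varepsilon$, for every exchangeable distribution, sample size and dimension. The other three variants of ACP can have coverage arbitrarily close to zero. We then interpolate between the deleted ($t=0$) and ordinary ($t=1$) schemes and find two sharp thresholds: coverage $1-2\varepsilon$ is guaranteed exactly when $t\ge 1/2$, and coverage $1-\varepsilon$ exactly when $t\ge(1+\sqrt5)/4$. For multiclass logistic regression with sub-Gaussian features and arbitrary labels, we bound the coverage deficit of ordinary ACP by a term that is exponentially small in the dimension. Deleted ACP, in contrast, undercovers by a constant when the dimension is proportional to the sample size.

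## 1 Introduction

Full conformal prediction (CP) turns a learning algorithm into a set predictor that misses the true label with probability at most $\varepsilon$. It needs only exchangeability, but it retrains the model for every test object and candidate label. Abad et al. (2023) proposed ACP, which trains once and estimates the effect of retraining with influence functions. ACP has four variants: its scores follow the *deleted* or the *ordinary* scheme, and are approximated *directly* or *indirectly*. The authors studied the accuracy of these scores and left finite-sample validity open.

Two remedies are known. One enlarges the prediction set by a bound on the error (Ndiaye 2022; Razafindrakoto, Celisse, and Lacaille 2026). The other symmetrizes the approximation, which gives coverage $1-2\varepsilon$ and generally costs one fit per training point (Bhattacharyya, Zhang, and Barber 2026).

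We ask whether the error of ACP has a sign, and whether that sign can give validity with no remedy at all. The motivation is that a tangent lies below a convex function. Ordinary ACP applies a tangent to the test point's influence on itself, so the test point looks too conforming. Deleted ACP does this to the training points, so the test point looks too strange.

This intuition ignores the influence of one point on another, which can reverse comparisons. For squared loss, we show that those reversals are consistent with a different ranking of the data. Ordinary ACP therefore always contains a full CP set, built from a score other than the one it approximates (Theorem 1). We determine exactly which intermediate schemes remain valid (Theorem 2). For cross-entropy, we prove the predicted signs in high dimension, including regimes where the approximation error does not vanish (Theorems 3–5).

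## 2 Preliminaries

### 2.1 Notation and full CP

Let $Z=\{z_1,\dots,z_N\}$ be the training set, with $z_i=(x_i,y_i)$ and $x_i\in\mathbb R^d$. Put $n=N+1$, let $z_n$ be the test object with a candidate label, and let $Z^+=Z\cup\{z_n\}$.

**Underlying model.** For a bag $S$, the model $\theta_S$ minimizes
$$F_S(\theta)=\sum_{z\in S}\ell(z,\theta)+\frac\lambda2\|\theta\|^2 .$$
The parameter $\lambda>0$ may depend on $N$, but not on the data.

**Full CP.** Scores $\alpha_1,\dots,\alpha_n$ define the p-value $p=\#\{i:\alpha_i\ge\alpha_n\}/n$. The prediction set consists of the labels with $p>\varepsilon$. If permuting $Z^+$ permutes the scores accordingly, this set has coverage at least $1-\varepsilon$ on exchangeable data (Vovk, Gammerman, and Shafer 2005). The ordinary scheme takes $\alpha_i=\ell(z_i,\theta_{Z^+})$, and the deleted scheme takes $\alpha_i=\ell(z_i,\theta_{Z^+\setminus z_i})$. We denote their p-values by $p^{\rm ord}$ and $p^{\rm del}$.

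### 2.2 Influence functions

Let $H=\nabla^2F_Z(\theta_Z)$ and $g_i=\nabla_\theta\ell(z_i,\theta_Z)$. To first order, adding a unit of weight to $z_i$ moves the model by $-H^{-1}g_i$. Suppose we score each point of $Z^+$ after giving it weight $t\in[0,1]$, and all other points weight one. Linearizing the loss gives
$$\tilde\alpha_i=\ell(z_i,\theta_Z)-g_i^\top H^{-1}g_n+(1-t)\,g_i^\top H^{-1}g_i,\qquad i=1,\dots,n. \tag{1}$$
We call this predictor ACP$_t$, and its p-value $\tilde p_t$.

ACP$_0$ and ACP$_1$ are exactly the deleted and ordinary direct methods of Abad et al. ACP$_{1/2}$ is a version of the studentized scheme, which they suggest as future work. Their indirect methods evaluate the loss at the moved model without linearizing it.

## 3 Validity of ACP

### 3.1 Approach

Fix the bag $Z^+$ and let each of its points play the test point in turn. We say that $j$ *beats* $i$ if $\tilde\alpha_j>\tilde\alpha_i$ when $z_j$ is the test point. Each choice of test point gives a different fitted model, so this relation need not be an order.

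We look for a symmetric score $\Phi$ such that $j$ beats $i$ only if $\Phi_j>\Phi_i$. ACP then contains the full CP set defined by $\Phi$, and inherits its coverage. The algorithm never needs to compute $\Phi$. All proofs are in the appendix.

### 3.2 Squared loss

Let $\ell(z,\theta)=\frac12\|y-\theta x\|^2$ with $y\in\mathbb R^K$. This covers regression and classification with one-hot labels. Define the hat matrix and the deleted residuals of $Z^+$ by
$$P_{ij}=x_i^\top\Big(\lambda I+\sum_{k\le n}x_kx_k^\top\Big)^{-1}x_j,\qquad e_i=y_i-\theta_{Z^+\setminus z_i}x_i .$$
The proofs use the features only through $P$, so they also apply to kernels. Let $t^\star=(1+\sqrt5)/4\approx0.809$.

**Theorem 1 (Exact validity).** *Let $t\in[t^\star,1]$, and let $p^\Phi$ be the full CP p-value of the scores*
$$\Phi_i=(1-2tP_{ii})\,\|e_i\|^2 .$$
*Then $\tilde p_t\ge p^\Phi$ for every training set and candidate. Hence ACP$_t$ has coverage at least $1-\varepsilon$ for every exchangeable distribution and all $N,d,K,\lambda,\varepsilon$.*

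Up to a constant factor, the ordinary score is $(1-P_{ii})^2\|e_i\|^2$. The score that certifies ordinary ACP thus differs from its target by the term $P_{ii}^2\|e_i\|^2$.

The next result shows that $t^\star$ is optimal and describes what happens below it.

**Theorem 2 (Two sharp thresholds).** *Fix $\varepsilon\in(0,1)$.*

1. *If $t\ge1/2$, ACP$_t$ has coverage at least $1-2\varepsilon$ for every exchangeable distribution. For $t=1/2$ and $\varepsilon\le1/2$, the factor $2$ cannot be reduced.*
2. *If $t<t^\star$, its coverage is below $1-\varepsilon$ for some $N$ and some exchangeable distribution.*
3. *If $t<1/2$ and $n\ge1/\varepsilon$, its coverage can be arbitrarily close to zero, even for IID data.*

### 3.3 Cross-entropy loss

For squared loss, full CP also has a closed form. We now turn to logistic regression with $K\ge2$ classes, where it does not.

Let $q$ be the softmax map and $\ell(z,\theta)=-\log q_y(\theta x)$. The logits of fitted models and of influence updates lie in $V=\{u\in\mathbb R^K:\sum_ku_k=0\}$. We therefore regard $\theta$ as a linear map into $V$. Put $J_i\theta=\theta x_i$ and $M_{ij}=J_iH^{-1}J_j^\top$, an operator on $V$. Define
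$$\underline\kappa=\min\{1,\lambda_{\min}(M_{nn})\},\qquad \bar\kappa=\max_{i\le n}\|M_{ii}\|,\qquad \bar h=\max_{i\le N}\|M_{in}\| .$$
The first two quantities measure self-influence. The third measures the influence of the test point on the other points.

**Theorem 3 (Containment).** *There is an absolute constant $c>0$ with the following property. Let $\pi=\exp(-\ell(z_n,\theta_{Z^+}))$. If*
$$\bar h\,\bar\kappa\le c\,\underline\kappa^2\pi^3, \tag{2}$$
*then $\tilde p_1\ge p^{\rm ord}$.*

Training on a point cannot increase its loss, so $\pi\ge\exp(-\ell(z_n,\theta_Z))$. This gives a sufficient condition that involves no retraining. Condition (2) allows large self-influence, and it holds with high probability in the following setting.

**Assumption 1.** The examples are IID, and for a constant $L\ge1$:

- $d\le LN$ and $N/L\le\lambda\le LN$;
- $\Pr(|\langle v,x\rangle|>s)\le2e^{-s^2/L}$ for all unit vectors $v$ and all $s>0$;
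- $\Pr(\|x\|^2<d/L)\le Le^{-d/L}$.

This scaling of $\lambda$ corresponds to a fixed penalty on the average loss. Centered Gaussian features with covariance eigenvalues bounded above and below satisfy the last two conditions. Nothing is assumed about the labels.

**Theorem 4 (Ordinary ACP covers).** *Under Assumption 1, the ACP$_1$ set contains the ordinary full CP set with probability at least $1-CNe^{-cd}$, where $c,C>0$ depend only on $K,L,\varepsilon$. Its coverage is therefore at least $1-\varepsilon-CNe^{-cd}$.*

The theorem needs no inflation of the set and no density for the scores. It holds even when $d\asymp N$, where the proof of Theorem 3 shows that the test score is off by a non-vanishing amount. In that regime the deleted scheme errs in the opposite direction.

**Theorem 5 (Deleted ACP undercovers).** *Suppose that Assumption 1 holds and $d\ge N/L$. At the true label, as $N\to\infty$,*
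$$\mathbb E(\tilde p_0-p^{\rm del})_+\to0 .$$
*Moreover, there is $c=c(K,L)>0$ such that, for all large $N$,*
$$\int_0^1\big(\Pr(\tilde p_0\le\varepsilon)-\varepsilon\big)\,d\varepsilon\ge c .$$

Thus, for every label distribution, the error rate of deleted ACP exceeds its nominal level by a constant on average over levels.

## 4 Examples

**Orthogonal features.** Take squared loss and one-hot labels. Let the $x_i$ be orthogonal with $\|x_i\|^2=\kappa\lambda$, and put $a=\kappa/(1+\kappa)$. The coordinates decouple, and twice the scores are as follows.

| Method | Training point | Test point | Test score is strictly largest |
|---|---|---|---|
| Deleted, direct | $(1-a)^2(1+2a)$ | $1$ | for all $\kappa>0$ |
| Deleted, indirect | $(1-a^2)^2$ | $1$ | for all $\kappa>0$ |
| Ordinary, indirect | $(1+\kappa)^{-2}$ | $(1-\kappa)^2$ | for $\kappa>\sqrt2$ |
| Ordinary, direct | $(1+\kappa)^{-2}$ | $1-2\kappa$ | never |

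Drawing $x$ uniformly from $d$ scaled basis vectors produces this design with probability at least $1-n^2/d$. When the test score is strictly largest, the p-value is $1/n$. Together with Theorem 1, this shows that exactly one of the four variants is valid for squared loss.

The example has two further consequences. First, twice the exact deleted score is $1$, and $(1-a)^2(1+2a)<(1-a^2)^2<1$. The direct approximation is strictly less accurate than the indirect one, so the conjectured Condition 1 of Abad et al. fails here.

Second, damping matters. Replacing $H$ by $H+\lambda' I$ without retraining changes the last test score to $1-2\kappa\lambda/(\lambda+\lambda')$. For any $\lambda'>0$, this exceeds $(1+\kappa)^{-2}$ when $\kappa$ is small.

**The price of validity.** As an illustration, consider a Gaussian linear model with isotropic features, bounded signal, fixed $\lambda$, and $d/N\to\varrho<1$. In this standard limit, $P_{ii}\to\varrho$ and $P_{ij}\to0$ for $i\ne j$. The deleted residuals become independent centered Gaussians with a common variance.

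By (3) below, the ACP$_t$ interval is then asymptotically the full CP interval scaled by
$$\left(\frac{(1-\varrho)^3\,(1+2(1-t)\varrho)}{1-(1+2t)\varrho}\right)^{1/2}=1+\tfrac32(2t-1)\varrho^2+O(\varrho^3).$$
The set becomes uninformative once the denominator reaches zero. For $\varepsilon=0.1$, the formula gives these limiting coverages.

| $\varrho$ | $t=0$ | $t=1/2$ | $t=t^\star$ | $t=1$ |
|---|---|---|---|---|
| 0.1 | .895 | .900 | .904 | .907 |
| 0.2 | .881 | .904 | .923 | .937 |
| 0.3 | .855 | .918 | .972 | .998 |

**Cross-entropy needs a condition.** Theorem 1 does not extend to logistic regression without assumptions. Appendix A.7 gives exchangeable data on which ACP$_1$ has arbitrarily small coverage.

## 5 Related work

The closest work is the tournament correction of Bhattacharyya, Zhang, and Barber (2026). It applies to arbitrary learners and guarantees coverage $1-2\varepsilon$, generally with $N$ leave-one-out fits. Their guarantees near $1-\varepsilon$ require stability and an inflated set. Our results concern linear models, but give the nominal level with one fit and no correction. The counting step in Theorem 2(1) is the jackknife+ argument of Barber et al. (2021).

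Ndiaye (2022) and Lee and Zhang (2025) obtain validity by adding stability bounds to the scores. Razafindrakoto, Celisse, and Lacaille (2026) do so with error bounds for influence functions. Tailor et al. (2025) use a Gauss–Newton update, which reduces to exact conformalized ridge regression (Nouretdinov, Melluish, and Vovk 2001) for linear least squares. For networks, their guarantee uses a data split. Cong and Liu (2026) prove asymptotic guarantees for jackknife+ with Newton updates. These guarantees rest on an accurate or corrected approximation. To our knowledge, the validity of the uncorrected scores (1) and the two thresholds are new.

Koh et al. (2019) studied the tendency of influence functions to underestimate the effect of deletion, which underlies the intuition in Section 1. Our perturbation lemma uses the Hessian comparison of Bach (2010) and follows the style of leave-one-out analyses such as Rahnama Rad and Maleki (2020).

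## 6 Conclusion and Future Work

The coverage of ACP depends on the direction of its error as well as its size. For squared loss, the ordinary direct variant is valid with no assumption beyond exchangeability, and the other three variants are not. For high-dimensional logistic regression, the ordinary direct variant is conservative and the deleted one undercovers. Smaller sets from deleted ACP should therefore not be read as greater efficiency without checking coverage.

Our theorems do not cover non-convex networks or damped Hessians, both of which appear in the experiments of Abad et al. We also leave open the exact worst-case coverage for $1/2<t<t^\star$, and whether the threshold $t^\star$ remains necessary for IID data.

## Appendix A: Proofs

### A.1 Pairwise comparisons for squared loss

Fix $i\ne j$, let $z_j$ be the test point, and write
$$m=2t-1,\qquad a=P_{jj},\qquad b=P_{ii},\qquad c=P_{ij}.$$
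Since $0\preceq P\prec I$, we have $c^2\le ab$ and $c^2<(1-a)(1-b)$.

Let $G=\lambda I+\sum_{k\ne j}x_kx_k^\top$. The Sherman–Morrison formula gives
$$\kappa:=x_j^\top G^{-1}x_j=\frac a{1-a},\qquad h:=x_i^\top G^{-1}x_j=\frac c{1-a},\qquad \beta:=x_i^\top G^{-1}x_i=b+\frac{c^2}{1-a}.$$
In particular, $h^2\le\kappa\beta$ and $\beta<1$.

Let $u$ be the residual of $z_i$ under $\theta_{Z^+\setminus z_j}$. Its residual under $\theta_{Z^+}$ equals both $u-ce_j$ and $(1-b)e_i$. Hence $u=(1-b)e_i+ce_j$. By (1), $j$ beats $i$ exactly when
$$D_{ji}:=2(\tilde\alpha_i-\tilde\alpha_j)=\big(1+(1-m)\beta\big)\|u\|^2-2h\langle u,e_j\rangle-\big(1-(1+m)\kappa\big)\|e_j\|^2 \tag{3}$$
is negative.

Put $\xi=ae_j-ce_i$ and $\eta=ce_j-be_i$. We claim that
$$D_{ji}=\Phi_i-\Phi_j+\big(2m-1+(1-m)b\big)\|\eta\|^2+\frac{(1-m)\|\xi-c\eta\|^2+2m\langle e_j,a\xi-c\eta\rangle}{1-a}. \tag{4}$$
Both sides are sums of quadratic forms over label coordinates, so it suffices to check scalars $e_j=1$, $e_i=w$. Then $u=w+\eta$, and (3) reads
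$$D_{ji}=u^2-1+(1-m)(\beta u^2-2hu+\kappa)+2m(\kappa-hu).$$
Equation (4) follows by substituting
$$\begin{aligned}
u^2-1&=\Phi_i-\Phi_j-(1+m)(\xi+w\eta)+2w\eta+\eta^2,\\
\beta u^2-2hu+\kappa&=\frac{(\xi-c\eta)^2}{1-a}+\xi-w\eta-(2-b)\eta^2,\\
\kappa-hu&=\frac{\xi-c\eta}{1-a}.
\end{aligned}$$

**Reduction to scalars.** If $D_{ji}<0$, then $e_j\ne0$. For fixed norms, $D_{ji}$ is affine in $\langle e_i,e_j\rangle$, so it is also negative at one of the values $\pm\|e_i\|\|e_j\|$. To draw a conclusion about the norms, we may therefore assume that $e_j=1$ and $e_i=w\in\mathbb R$.

Write $A=1-(1+m)a$ and $B=1-(1+m)b$, so that $\Phi_i-\Phi_j=Bw^2-A$. Put $\mu=1+(1-m)\beta$. As a function of $u$, (3) is minimized at $u_*=h/\mu$.

**Lemma 6.** *If $0\le m\le1$ and $D_{ji}<0$, then $\kappa(1+m-\beta/\mu)<1$, $A>0$, and $|u_*|<1$.*

*Proof.* The minimum of (3) is negative, so $(1+m)\kappa<1+h^2/\mu\le1+\kappa\beta/\mu$. This is the first claim. Since $\beta/\mu<1$, it implies $m\kappa<1$, and so $A=(1-m\kappa)/(1+\kappa)>0$.

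Next, $\beta/\mu\le1/(2-m)\le(1+m)/2$. The first claim then gives $\kappa\beta/\mu<1$. Hence $u_*^2\le\kappa\beta/\mu^2<1$. ∎

### A.2 Proof of Theorem 1

For $t\in[t^\star,1]$ we have $0<m\le1$ and $m^2+m-1\ge0$. We must show that $D_{ji}<0$ implies $\Phi_i<\Phi_j$, and we work in the scalar case.

**Step 1: if $Bw^2=A>0$, then $D_{ji}\ge0$.** Let $\delta=ab-c^2\ge0$. The definitions give
$$b\xi-c\eta=\delta,\qquad c\xi-a\eta=w\delta,\qquad \xi+w\eta=a-bw^2 .$$
Since $Bw^2=A$, we have $B(a-bw^2)=a-b$. Therefore
$$a\xi-c\eta=(a-b)\xi+\delta=B(\xi^2+w\xi\eta)+\delta .$$
Define
$$T=B\big[(1+m)\xi^2+2m\,\xi\,(w\eta)+(2m-1)(w\eta)^2\big].$$
Substituting in (4), and using $Bw^2=A$ once more,
$$\begin{aligned}(1-a)D_{ji}-T={}&(1-m^2)b\xi^2-2(1-m)c\xi\eta+m(2m-1)a\eta^2\\&+(1-m)(c^2+b-ab)\eta^2+2m\delta .\end{aligned}$$
Now use $c\xi\eta=a\eta^2+\delta w\eta$ and $b\xi^2=a\eta^2+\delta(\xi+w\eta)$. With $v=(1-m)w$, we obtain
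$$\begin{aligned}(1-a)D_{ji}={}&T+\big[(m^2+m-1)a+(1-m)(c^2+b-ab)\big]\eta^2\\&+\delta\big[2m-m^2a+(a-2cv+bv^2)\big].\end{aligned}$$

The quadratic form in $T$ has determinant $(1+m)(2m-1)-m^2=m^2+m-1\ge0$, and $B>0$. So $T\ge0$. The second term is nonnegative, and so is the third, because $c^2\le ab$.

**Step 2: a continuity argument.** Regard $(\kappa,h,\beta,u)$ as free variables with $\kappa\ge0$, $0\le\beta<1$ and $h^2\le\kappa\beta$. They continuously determine
$$a=\frac\kappa{1+\kappa},\qquad c=\frac h{1+\kappa},\qquad b=\beta-\frac{h^2}{1+\kappa},\qquad w=\frac{u-c}{1-b}.$$
Here $a,b\in[0,1)$ and $\delta=(\kappa\beta-h^2)/(1+\kappa)\ge0$. Lemma 6 and Step 1 hold throughout this domain.

Start at a point with $D_{ji}<0$. First move $u$ linearly to $u_*$, which does not increase $D_{ji}$. Then keep $u$ fixed and scale $(\kappa,h,\beta)$ linearly to zero. On this second segment $D_{ji}$ is affine, and it ends at $u_*^2-1<0$.

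Thus $D_{ji}<0$ on the whole path, and $A>0$ by Lemma 6. By Step 1, $Bw^2-A$ never vanishes on the path. At the end it equals $u_*^2-1<0$, so it was negative at the start.

Taking $j=n$, every $i$ with $\Phi_i\ge\Phi_n$ has $\tilde\alpha_i\ge\tilde\alpha_n$. Hence $\tilde p_t\ge p^\Phi$. ∎

### A.3 Proof of Theorem 2

**Coverage $1-2\varepsilon$.** We show that, for $m\in[0,1]$, two points cannot beat each other. By (3), $D_{ji}$ is affine in $m$, and so is $S(m)=D_{ji}+D_{ij}$.

First take $m=0$. Since $\|\xi\|\le\|\xi-c\eta\|+\sqrt{ab}\,\|\eta\|$, Cauchy–Schwarz gives
$$\|\xi\|^2\le\frac{\|\xi-c\eta\|^2}{1-a}+b\|\eta\|^2 .$$
By (4),
$$D_{ji}\ge\Phi_i-\Phi_j+\|\xi\|^2-\|\eta\|^2\qquad(m=0). \tag{5}$$
Swapping $i$ and $j$ sends $(\xi,\eta)$ to $(-\eta,-\xi)$. Hence $S(0)\ge0$.

Suppose now that $i$ and $j$ beat each other for some $m\in[0,1]$, and name them so that $a\ge b$. We claim that $\|e_i\|\le\|e_j\|$. By affinity, $D_{ji}<0$ at $m=1$ or at $m=0$. In each case we reduce to scalars.

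- At $m=1$, Appendix A.2 gives $Bw^2<A$ with $0<A\le B$. So $|w|<1$.
- At $m=0$, (5) gives $D_{ji}\ge(a-b)(1+a+b\mp2c)\ge0$ for $w=\pm1$. The convex function $w\mapsto D_{ji}$ is minimized at $c(\kappa-\beta)/\big((1+\beta)(1-b)\big)$. This point lies in $[-1,1]$, because $|c|\le1-b$ and, by Lemma 6, $\kappa<1+\beta$. So $D_{ji}<0$ again forces $|w|<1$.

By (4), $S(1)=\|\xi\|^2+\|\eta\|^2+2U$, where
$$U=\frac{a^2-c^2}{1-a}\|e_j\|^2+\frac{b^2-c^2}{1-b}\|e_i\|^2-\frac{c(a-b)^2}{(1-a)(1-b)}\langle e_i,e_j\rangle .$$
Using $c^2\le ab$ and $\|e_i\|\le\|e_j\|$,
$$U\ge\frac{(1-|c|)(a-b)^2}{(1-a)(1-b)}\|e_j\|^2\ge0 .$$
Thus $S(m)=(1-m)S(0)+mS(1)\ge0$, a contradiction.

Suppose that $r\ge1$ points of the bag have p-value at most $\varepsilon$ when they are the test point. Each fails to beat at most $\varepsilon n-1$ other points, and each pair among them contains at least one such failure. So $r(r-1)/2\le r(\varepsilon n-1)$, and $r<2\varepsilon n$. Exchangeability gives the coverage bound.

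**A family of examples.** Any $k\times k$ matrix $0\preceq P\prec I$ and any scalar residuals $e_j$ can be realized. Take features with Gram matrix $\lambda P(I-P)^{-1}$, and labels solving $((I-P)y)_j=(1-P_{jj})e_j$.

Fix $Q\succeq0$ and $\psi\in\mathbb R^k$. For small $\tau>0$, set $P=\tau Q$ and choose $e_j>0$ so that $\Phi_j=1+\tau^2\psi_j$. As $\tau\to0$ we have $e_j\to1$, and (4) gives $\tau^{-2}D_{ji}\to\psi_i-\psi_j+E_{ji}$. Here, with $a,b,c$ now denoting entries of $Q$,
$$E_{ji}=(2m-1)(c-b)^2+(1-m)(a-c)^2+2m\big(a(a-c)-c(c-b)\big).$$
Add $n-k$ points with $x=0$ and $y=0$, and put the bag in uniformly random order. For small $\tau$, each original point beats every added point.

**The factor 2.** Let $m=0$ and $k=2r+1$. Take $Q_{jj}=k+j$, off-diagonal entries $\pm1$, and $\psi_j=Q_{jj}^2$. The matrix $Q$ is diagonally dominant, and the limit above equals $-2Q_{ij}(Q_{jj}-Q_{ii})$.

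The signs can therefore realize any tournament. Choose one in which each point beats $r$ others, and take $n=\lceil(r+1)/\varepsilon\rceil$. All $k$ points have p-value $(r+1)/n\le\varepsilon$. The error rate is at least $(2r+1)/n$, which tends to $2\varepsilon$.

**Part 2.** Let $Q=vv^\top$. Then
$$E_{ji}=(v_j-v_i)^2\big[(1+m)v_j^2+2mv_iv_j+(2m-1)v_i^2\big].$$
For $t<t^\star$, the bracket has determinant $m^2+m-1<0$. So there are real numbers $s\ne s'$ such that $E_{ji}<0$ when $(v_j,v_i)=(s,s')$.

Let $v_1=s',v_2,\dots,v_k=s$ be equally spaced. The edges $j\to j+1$ have total weight $\sum_jE_{j,j+1}=O(1/k)$, while $E_{k1}$ is a fixed negative number. For large $k$, the cycle has negative total weight. Choose $\psi$ so that $\psi_i-\psi_j+E_{ji}$ equals the average weight on every edge of the cycle.

For small $\tau$, each of the $k$ points beats its successor, and so has p-value at most $(k-1)/n$. With $n=\lceil(k-1)/\varepsilon\rceil\ge k$, the error rate is at least $k/n>\varepsilon$.

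**Part 3.** In the orthogonal design of Section 4, (3) gives
$$D_{ji}=\big(1+(1-m)a\big)(1-a)^2-1+\frac{(1+m)a}{1-a}=3ma^2+O(a^3).$$
For $m<0$ and small $a$, the p-value is therefore $1/n$. The IID construction in Section 4 produces this design with probability tending to one as $d\to\infty$. ∎

### A.4 Proof of Theorem 3

In this subsection, $C$ and $\lesssim$ involve only absolute constants. Write $\phi_i(u)=-\log q_{y_i}(u)$, and let $W(u)$ be its Hessian. Then $v^\top W(u)v$ is the variance of the coordinates of $v$ under $q(u)$. We use two elementary facts.

- **(F1)** Replacing $u$ by $u+v$ changes each $q_k$ by a factor in $[e^{-2\|v\|},e^{2\|v\|}]$. A variance is a minimum of weighted squared deviations, so $e^{-2\|v\|}W(u)\preceq W(u+v)\preceq e^{2\|v\|}W(u)$.
- **(F2)** If $s=1-q_{y_i}(u)$, then $s\le\phi_i(u)$, $\;s\le\|\nabla\phi_i(u)\|\le\sqrt2\,s$, and $W(u)\preceq2sI$.

Put $\chi=\bar h\bar\kappa$. Since $\bar h\le\bar\kappa$ and $\underline\kappa\le\bar\kappa$, we have $\bar h^2\le\chi$ and $\bar h\underline\kappa\le\chi$. Let
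$$u_0=J_n\theta_Z,\qquad u_1=J_n\theta_{Z^+},\qquad \gamma=\nabla\phi_n(u_1).$$

**Lemma 7 (Adding one point).** *If $\chi$ is below an absolute constant, then*
$$\theta_{Z^+}-\theta_Z=-H^{-1}J_n^\top\gamma+\omega,\qquad \max_{i\le n}\|J_i\omega\|\lesssim\chi\|\gamma\|^2 .$$

*Proof.* The model $\theta_{Z^+}$ minimizes the strictly convex function $f(\theta)=F_Z(\theta)+\langle\gamma,J_n\theta\rangle$. Let $v_0=-H^{-1}J_n^\top\gamma$ and $\|v\|_H^2=v^\top Hv$. Then $\|v_0\|_H\le\sqrt{\bar\kappa}\,\|\gamma\|$, and $\|J_iv_0\|\le\bar h\|\gamma\|$ for $i\le N$.

Let $\bar H$ be the average Hessian of $f$ between $\theta_Z$ and $\theta_Z+v_0$. Then $\nabla f(\theta_Z+v_0)=(\bar H-H)v_0$. By (F1),
$$\rho:=\|\nabla f(\theta_Z+v_0)\|_{H^{-1}}\le\big(e^{2\bar h\|\gamma\|}-1\big)\|v_0\|_H\lesssim\bar h\sqrt{\bar\kappa}\,\|\gamma\|^2 .$$
If $\rho=0$ we are done. Otherwise, consider the $H$-ball of radius $5\rho$ around $\theta_Z+v_0$. Since $\|J_iv\|\le\sqrt{\bar\kappa}\,\|v\|_H$ for all $i\le n$, every training logit vector on this ball is within $C(\bar h+\chi)$ of its value at $\theta_Z$. For small $\chi$, (F1) gives $\nabla^2f\succeq H/2$ on the ball.

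On its boundary, $f$ exceeds its value at the center by at least $-5\rho^2+25\rho^2/4>0$. The minimizer is therefore inside, and $\|J_i\omega\|\le5\rho\sqrt{\bar\kappa}$. ∎

If $\underline\kappa=0$, then $x_n=0$ and the scores are exact. Assume $\underline\kappa>0$, and let $\alpha_i$ be the exact ordinary scores. Define
$$\sigma=1-\pi,\qquad \Delta=q(u_0)-q(u_1),\qquad \nu=\sum_{k\ne y_n}|\Delta_k|,\qquad S=\langle\Delta,u_0-u_1\rangle .$$
Then $\nabla\phi_n(u_0)=\gamma+\Delta$, $\;|\Delta_{y_n}|\le\nu$, and $\|\Delta\|\le2\nu$. Lemma 7 gives
$$u_0-u_1=M_{nn}\gamma-J_n\omega. \tag{6}$$

**Step 1: a lower bound on $S$.** By convexity, (6) and (2),
$$\phi_n(u_0)-\phi_n(u_1)\ge\langle\gamma,u_0-u_1\rangle\ge(\underline\kappa-C\chi)\|\gamma\|^2\ge\underline\kappa\sigma^2/2 .$$
Therefore
$$\nu\ge\pi\big(1-e^{-\underline\kappa\sigma^2/2}\big)\ge\pi\underline\kappa\sigma^2/4. \tag{7}$$
We have $S=\sum_k\Delta_k\log\big(q_k(u_0)/q_k(u_1)\big)$, and each term is at least $\Delta_k^2/(q_k(u_0)+q_k(u_1))$. Cauchy–Schwarz over $k\ne y_n$, followed by (7), gives
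$$S\ge\frac{\nu^2}{2\sigma+\nu}\ge\frac{\pi\underline\kappa\sigma\nu}9. \tag{8}$$

**Step 2: the test score is too low.** Convexity gives $\alpha_n\ge\phi_n(u_0)+\langle\gamma+\Delta,u_1-u_0\rangle$. Subtracting (1) and using (6),
$$\begin{aligned}\alpha_n-\tilde\alpha_n&\ge\langle\gamma+\Delta,\,M_{nn}\Delta+J_n\omega\rangle\\&=S+\langle\Delta,M_{nn}\Delta\rangle+\langle\gamma+2\Delta,J_n\omega\rangle\\&\ge S-C\chi\sigma^2(\sigma+\nu).\end{aligned}$$

**Step 3: the training scores have small relative error.** For $i\le N$, the logits move by $v_i=-M_{in}\gamma+J_i\omega$, and $\|v_i\|^2\lesssim\chi\sigma^2$. By (F1) and (F2), $1-q_{y_i}\lesssim\alpha_i$ along this move. Taylor's theorem and (F2) give
$$\alpha_i-\tilde\alpha_i\le\big\langle\nabla\phi_i(J_i\theta_Z),\,M_{in}\Delta+J_i\omega\big\rangle+C\alpha_i\|v_i\|^2\le\zeta\alpha_i ,$$
where $\zeta=C(\bar h\nu+\chi\sigma^2)$. If the constant in (2) is small, then $\zeta<1$.

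**Step 4: comparison.** Suppose that $\alpha_i\ge\alpha_n$. Then $\tilde\alpha_i\ge(1-\zeta)\alpha_n$. Also, $\alpha_n=-\log\pi\le\sigma/\pi$. Using (7), (8) and $\bar h\le\chi/\underline\kappa$,
$$\tilde\alpha_i-\tilde\alpha_n\ge S-C\chi\sigma^2(\sigma+\nu)-\frac{\zeta\sigma}\pi\ge\sigma\nu\Big(\frac{\pi\underline\kappa}9-\frac{C\chi}{\pi^2\underline\kappa}\Big).$$
This is nonnegative under (2) with a small enough constant. Hence $\tilde p_1\ge p^{\rm ord}$. ∎

### A.5 Proof of Theorem 4

Constants may now depend on $K$ and $L$. We use the standard net bounds for sub-Gaussian vectors and matrices (Vershynin 2018, Chapter 4), together with the last condition of Assumption 1. Outside an event of probability $CNe^{-cd}$,
$$d/L\le\|x_i\|^2\le Cd\ \text{ for all }i\le n,\qquad \Big\|\sum_{i\le N}x_ix_i^\top\Big\|\le CN .$$
Then $(N/L)I\preceq H\preceq CNI$, so $\bar\kappa\le Cd/N$ and $\underline\kappa\ge cd/N$.

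Fix an orthonormal basis of $V$. Given $Z$, each entry of $M_{in}$ is a linear function of $x_n$, whose coefficient vector has norm at most $\|x_i\|/\lambda$. Since $x_n$ is independent of $Z$, a union bound gives, for $0<s\le1$,
$$\Pr(\bar h>sd/N)\le CNe^{-cs^2d}. \tag{9}$$
None of these quantities depends on the candidate label.

For every candidate, $\sum_i\alpha_i\le F_{Z^+}(0)=n\log K$. So $p^{\rm ord}>\varepsilon$ implies $\alpha_n\le(\log K)/\varepsilon$, that is, $\pi\ge K^{-1/\varepsilon}$. Choose $s=s(K,L,\varepsilon)$ small enough. Outside the exceptional events, (2) then holds for every label in the full CP set, and Theorem 3 applies. ∎

### A.6 Proof of Theorem 5

Let $\theta'$ and $H'$ be the model and Hessian for $Z'=\{z_2,\dots,z_N\}$. Put $A_k=\ell(z_k,\theta')$ for $k\in\{1,n\}$. Given $Z'$, the points $z_1$ and $z_n$ are IID.

**The exact scores.** Strong convexity gives $\|\theta_Z-\theta'\|\le\sqrt2\|x_1\|/\lambda=O_P(N^{-1/2})$. Since $x_n$ is sub-Gaussian and independent of $Z$,
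$$\tilde\alpha_n=\alpha_n^{\rm del}=A_n+o_P(1).$$
By symmetry, $\alpha_1^{\rm del}=A_1+o_P(1)$.

**The approximate training score.** Apply Lemma 7 and the estimates of Appendix A.5 to the addition of $z_1$ to $Z'$. Write
$$u_0=\theta'x_1,\qquad u_1=\theta_Zx_1,\qquad \gamma=\nabla\phi_1(u_1),\qquad M'=J_1H'^{-1}J_1^\top .$$
Since $d\asymp N$, (9) gives $\chi=o_P(1)$, and $cI\preceq M'\preceq CI$ with probability tending to one. Thus $u_0-u_1=M'\gamma+o_P(1)$.

The logits of $Z'$ move by $o_P(1)$ uniformly, so (F1) gives $H\succeq(1-o_P(1))H'$. By (9) for $Z$, the cross term $g_1^\top H^{-1}g_n$ is $o_P(1)$. Hence
$$\tilde\alpha_1\le\phi_1(u_1)+\langle\gamma,u_0-u_1\rangle+o_P(1).$$
The main term is the tangent approximation of $A_1=\phi_1(u_0)$ at $u_1$.

Fix $r>0$ and consider the event $\|u_0\|\le r$. Outside an event of vanishing probability, $u_1$ is then bounded. So $\|\gamma\|$ is bounded away from zero, and so is $\|u_0-u_1\|$. The loss is strongly convex on bounded subsets of $V$. There is therefore $\eta_r=\eta_r(K,L)>0$ such that
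$$\Pr\big(\|u_0\|\le r,\ \tilde\alpha_1>A_1-2\eta_r\big)\to0. \tag{10}$$

Moreover, $\lambda\|\theta'\|^2/2\le N\log K$. Hence $\Pr(\|u_0\|>r\mid Z')\to0$ as $r\to\infty$, uniformly in $N$ and $Z'$. Together with (10), this gives $\Pr(\tilde\alpha_1>\alpha_1^{\rm del})\to0$. By symmetry among the training points, this probability bounds $\mathbb E(\tilde p_0-p^{\rm del})_+$, which proves the first claim.

**A constant deficit.** Fix $r$ such that $\Pr(\|u_0\|\le r\mid Z')\ge1/2$. Let
$$T=\big\{\|\theta'x_1\|\le r,\ \ \|\theta'x_n\|\le r,\ \ |A_1-A_n|\le\eta_r\big\}.$$
Partition the range of the loss on the ball of radius $r$ into $k=k(K,L)$ intervals of length at most $\eta_r$. Conditional independence and Cauchy–Schwarz give $\Pr(T)\ge1/(4k)$.

Apply (10) with this radius, and also with arbitrarily large radii. Up to an event of vanishing probability, $\{\tilde\alpha_1\ge\tilde\alpha_n\}$ is then contained in $\{A_1>A_n\}\setminus T$. By symmetry, the latter event has probability at most $(1-\Pr(T))/2$. Therefore
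$$\mathbb E\,\tilde p_0\le\frac1n+\Pr(\tilde\alpha_1\ge\tilde\alpha_n)\le\frac12-\frac1{8k}+o(1).$$
The integral in the theorem equals $\frac12-\mathbb E\,\tilde p_0$. ∎

### A.7 A counterexample for cross-entropy

Write the binary loss as $\phi(s)=\log(1+e^{-s})$, where $s$ is the margin. On each of $d$ coordinate axes, place one example at $1$ and $r$ examples at a small $\tau>0$. Give them all the positive label, and order the bag uniformly at random. The coordinates decouple.

Suppose the test point is one of the small examples, with loss $\ell(\theta)=\phi(\tau\theta)$. Give it weight $w\in[0,1]$. Let $F_w$ be the objective on its coordinate, $\theta(w)$ the minimizer, and $f(w)=\ell(\theta(w))$. Differentiating the optimality condition twice gives
$$f''=3v^2\ell''+v^3F_w''',\qquad\text{where } v=\theta'(w)=-\ell'/F_w'' .$$
As $\tau\to0$, $\theta(w)$ tends uniformly to some $\theta_0>0$. Moreover, $v$ is positive and of order $\tau$, $\ell''=O(\tau^2)$, and $F_w'''\to\phi'''(\theta_0)<0$. For small $\tau$, the function $f$ is thus strictly concave, and
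$$\tilde\alpha_n=f(0)+f'(0)>f(1).$$
Every example on another axis has ACP score at most $f(1)$, so $\tilde p_1\le1/d$. If $d\ge1/\varepsilon$, the coverage is at most $1/(r+1)$, which can be made arbitrarily small. ∎
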